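\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\longthmtitle}[1]{\mbox{}{\bf\textit{(#1).}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Gs}{\mathsf{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\dom}{\frac{d\omega}{2\pi}}

\title{On the Time Horizon of Linear Behavior in\\ Spatial Averages of Reversible Networks}
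\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial averages of large nonlinear networks often behave like outputs of linear systems. A recent explanation rests on a central limit theorem, which needs quickly decaying correlations and covers one time step. We show that stationary, time-reversible networks need no decay of correlations, and we determine how long their linearity lasts. Take any such network on $\Z^d$ with finite-range interactions, independent noises and arbitrary heterogeneous nonlinearities, and sample the sum of $N$ bounded local outputs every $T$ steps, with $T$ even. Let $\gamma_1=1$ and $\gamma_d=2/(d+2)$ for $d\ge2$. \textit{If $T\le N^\gamma$ with $\gamma<\gamma_d$, then every limit of the normalized increments is generated by a linear Gaussian system whose parameters may be random but are constant in time.} At any fixed positive level of Gaussian measurement noise, one adaptive autoregression, the same for all these networks, matches the optimal nonlinear forecast from the infinite past to any prescribed accuracy. The exponent is sharp: for every $\gamma>\gamma_d$, nonlinear Langevin equations arise as limits. Below the horizon, the limit parameters are deterministic for heat-bath dynamics of the critical planar Ising model, although its magnetization violates the central limit theorem.
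\end{abstract}

\section{Introduction}

A macroscopic sensor adds up the activity of many nonlinear subsystems. The resulting signal can be much simpler than its sources. In resting-state brain recordings, for example, linear autoregressions predicted as well as, or better than, a wide range of nonlinear models~\cite{nozari}. Ahmed, Ahmed and Nozari~\cite{source} attribute this to spatial averaging. If the subsystems form a mixing sequence, and the variance of their sum is $N$ times a slowly varying function, then successive averages are jointly Gaussian in the limit. Gaussian regressions are linear.

This explanation leaves two questions open. The first is whether fast decay of correlations is the cause of linearity. It fails at critical points, and cortical networks have been proposed to operate near one~\cite{beggs}. The second is how long linearity lasts. A sensor is usually read once in many microscopic steps, and a nonlinearity that is invisible in one step may accumulate. We answer both questions for networks that are reversible in time, that is, networks in detailed balance.

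\subsubsection*{Literature Review}

The Gaussian explanation was given for independent subsystems in~\cite{cdc} and for mixing networks in~\cite{source}. Spatial central limit theorems (CLTs) for interacting systems over bounded time intervals appear in~\cite{doukhan,penrose,byy}, for deterministic or weakly dependent initial data. A recent CLT for static fields under hypotheses on their cumulants is in~\cite{coppini}. On long time scales, linear fluctuation equations are known for conservative particle systems with product or mixing equilibria~\cite{spohn,gmn}. In the other direction, nonlinear equations govern the order parameter on long time scales in particular critical models~\cite{dawson,dagallier}. We know of no earlier result that gives linear limit dynamics, or a sharp time horizon for them, over all reversible finite-range networks.

Several of our tools are borrowed. The Chebyshev expansion of a reversible chain is due to Carne~\cite{carne}. Chebyshev bounds have been applied to many-body systems in~\cite{gosset}, and through that work to dynamic critical exponents in~\cite{masaoka}. The forward--backward martingale decomposition is due to Lyons and Zheng~\cite{lz}, and we use the discrete form in~\cite{npss}. Proving normality from high-order cumulants alone is Janson's method~\cite{janson}. Bounding a predictor by revealing a remote hidden state goes back at least to Birch~\cite{birch}. Reflection positivity is a standard route to spectral representations~\cite{gj}.

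\subsubsection*{Statement of Contributions}

All results concern stationary reversible networks on $\Z^d$ with finite range, independent noises and bounded scalar outputs, sampled with an even period $T$. The horizon is $T=N^{\gamma_d}$, where
\begin{align}\label{eq:gamma}
\gamma_1=1,\qquad \gamma_d=\frac{2}{d+2}\quad(d\ge2).
\end{align}
``Below'' and ``beyond'' the horizon mean by a positive power of $N$.

\textit{First}, we classify the limit dynamics below the horizon, with no assumption of mixing in space or time. The limits of the increments are exactly the mixtures of an explicit family of linear Gaussian systems (Theorem~\ref{thm:linear}).

\textit{Second}, we prove that, in the presence of Gaussian measurement noise, a sliding-window autoregression approximates the whole conditional law of the next sample given the infinite past (Theorem~\ref{thm:predict}). Its order and window length do not depend on the network.

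\textit{Third}, under uniform integrability, we compute the limiting gain of nonlinear over time-invariant linear prediction, and we characterize when it vanishes (Theorem~\ref{thm:gain}). It vanishes for bounded $T$ if correlations decay at any rate, and everywhere below the horizon for the critical planar Ising model (Theorem~\ref{thm:lti}).

\textit{Fourth}, we show that the exponent~\eqref{eq:gamma} is sharp in every dimension. Beyond the horizon, a single nonlinear subsystem can impose a prescribed Langevin equation on the average (Theorem~\ref{thm:sharp}).

These hypotheses are not uniformly weaker than those of~\cite{source}, which requires neither stationarity nor reversibility for its one-step result. Brain activity in particular can break detailed balance~\cite{lynn}. Our results do show that the success of linear prediction is, by itself, no evidence against criticality.

\section{Notation}

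Distances on $\Z^d$ are in the maximum norm, and $A^{+s}$ is the set of sites within distance $s$ of $A$. A function \emph{lives on} $A$ if it depends only on the states at sites in $A$. We write $\|\cdot\|_n$ for the $L^n$ norm, $\Lc(\cdot\,|\,\cdot)$ for a conditional law, and $\tv$ and $d_{\rm BL}$ for the total variation and bounded Lipschitz distances. The total mass of a measure $\nu$ is $|\nu|$. Integrals in $\omega$ run over $[-\pi,\pi]$, and spectral densities are taken with respect to $d\omega/2\pi$. Constants $c$ may change from line to line and do not depend on $N$. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$, uniformly over the sites and bounded functions involved.

\section{Preliminaries: Cumulants and Linear Prediction}

The joint cumulant $\kappa(\xi_1,\dots,\xi_n)$ is multilinear and satisfies $|\kappa|\le c_n\prod_a\|\xi_a\|_n$. It is a polynomial in the mixed moments $\E\prod_{a\in I}\xi_a$. This polynomial vanishes if the indices split into two nonempty groups over which all those moments factor. We write $\kappa_n(\xi)=\kappa(\xi,\dots,\xi)$.

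\begin{proposition}\longthmtitle{Normality from high cumulants~\cite[Thm 1]{janson}}\label{prop:janson}
Suppose that $\E\xi_N=0$, that $\var(\xi_N)\to v\in[0,\infty)$, and that for some $n_0$ we have $\kappa_n(\xi_N)\to0$ for every $n\ge n_0$. Then $\xi_N$ converges in distribution to $\Nc(0,v)$.
\end{proposition}

\begin{proposition}\longthmtitle{Approximation of powers~\cite{carne}}\label{prop:carne}
For integers $T,m\ge1$ there is a real polynomial $p$ of degree at most $\min\{m,T\}$ with $|z^T-p(z)|\le2e^{-m^2/2T}$ on $[-1,1]$.
\end{proposition}

\begin{proposition}\longthmtitle{Kolmogorov--Szeg\H{o} formula~\cite[\S5.8]{bd}}\label{prop:szego}
Let $s$ be the density of the absolutely continuous part of the spectral measure of a stationary sequence. The mean square error of the best affine one-step predictor from the last $q$ values decreases to $\exp\int\log s\,\dom$ as $q\to\infty$.
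\end{proposition}

The following linear systems will be the limits of our networks.

\begin{definition}\longthmtitle{Linear relaxation system}\label{def:relax}
For a finite measure $\nu$ on $[0,1]$, let
\begin{align*}
s_\nu(\omega)=\int\frac{1+\lambda}{2\,|1-\lambda e^{\ii\omega}|^2}\,\nu(d\lambda).
\end{align*}
We denote by $\Gs_\nu$ the law of the centered stationary Gaussian sequence with spectral density $|1-e^{\ii\omega}|^2s_\nu(\omega)$. Its autocovariance is
\begin{align}\label{eq:R}
R(0)=|\nu|,\qquad R(n)=-\frac12\int\lambda^{n-1}(1-\lambda)\,\nu(d\lambda),\quad n\ge1.
\end{align}
\end{definition}

If $\nu=\sum_j\nu_j\delta_{\lambda_j}$, then $\Gs_\nu$ is the steady-state law of the increments of the output $\sum_j\xi_j(k)$ of the linear time-invariant (LTI) system
\begin{align*}
\xi_j(k+1)=\lambda_j\xi_j(k)+\sqrt{\nu_j(1+\lambda_j)/2}\;w_j(k),
\end{align*}
driven by independent standard Gaussian noises. A general $\nu$ allows a continuum of poles. Mass at $\lambda=1$ is an integrator.

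For $\sigma>0$ we set
\begin{align}\label{eq:E}
\Ec(\nu)=\exp\int\log\big(\sigma^2+s_\nu(\omega)\big)\dom .
\end{align}
Since $|1-\lambda e^{\ii\omega}|\ge(1+\lambda)|\sin(\omega/2)|$, we have
\begin{align}\label{eq:sbound}
|1-e^{\ii\omega}|^2s_\nu(\omega)\le2|\nu|.
\end{align}
By dominated convergence, $\Ec$ is therefore continuous under weak convergence of $\nu$.

\section{Linearizing Effect of Spatial Averaging Below the Horizon}

\subsection{Problem Formulation}

Consider the network
\begin{align}\label{eq:net}
x_i(t+1)=f_i\big(x_{\Nc_i}(t),w_{\Nc_i}(t)\big),\qquad i\in\Z^d,\quad t\in\Z,
\end{align}
where $\Nc_i=\{i\}^{+r}$ and $r\ge1$. States and noises take values in standard Borel spaces, and the $f_i$ are arbitrary measurable maps. A finite network is obtained by making the remaining sites constant. A sensor covers a set $\Vc$ of $N$ sites and is read every $T$ steps. Put
\begin{align}\label{eq:avg}
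S_B(x)=\sum_{i\in B\cap\Vc}h_i(x_{\Nc_i}),\qquad g=\frac{S_\Vc-\E S_\Vc}{\phi},\qquad X_k=x(kT),
\end{align}
where $\phi$ is a normalization factor. The sampled average and its increments are
\begin{align*}
\bar x_k=g(X_k),\qquad\Delta_k=\bar x_k-\bar x_{k-1}.
\end{align*}
The numbers $d$, $r$ and $\epsilon\in(0,1)$ are fixed. The network, its law, the outputs $h_i$, and $\Vc$, $T$ and $\phi$ may all depend on $N$.

\begin{assumption}\longthmtitle{Standing assumptions}
\begin{enumerate}[label=\rm(A\arabic*)]
\item The noises $w_i(t)$ are mutually independent, with laws that do not depend on $t$. The noises from time $t$ on are independent of the states up to time $t$.
\item The process $x(t)$ is stationary and reversible: $(x(0),x(1))$ and $(x(1),x(0))$ have the same law.
\item The outputs are measurable, with $|h_i|\le1$.
\item $T\ge2$ is even, $\E\big(S_\Vc(X_1)-S_\Vc(X_0)\big)^2\le\phi^2\le5N^2$, and $\phi^2\ge N^\epsilon\,T^{1/\gamma_d}$.
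\end{enumerate}
\end{assumption}

Our \emph{standard normalization} is
\begin{align}\label{eq:phi}
\phi^2=N+\E\big(S_\Vc(X_1)-S_\Vc(X_0)\big)^2 .
\end{align}
It satisfies (A4) whenever $T$ is even and $T\le N^{(1-\epsilon)\gamma_d}$. It measures the signal on the scale of its increments. In a critical network this scale can be much finer than the standard deviation of $S_\Vc$, on which the signal would appear constant.

\begin{problem}\longthmtitle{Linearity without mixing}\label{prob1}
Under (A1)--(A4), find all limit dynamics of the sampled average, and decide whether a nonlinear predictor can outperform a linear one.
\end{problem}

Reversibility cannot simply be removed. If all sites start from a common value drawn from the invariant density of the logistic map $4x(1-x)$, and each iterates that map, then the average is a chaotic orbit.

The exponent $\gamma_d$ comes from two estimates proved below. In $T$ steps, statistical influence travels a distance of about $\sqrt T$. A region of that diameter changes its own sum by at most about $\min\{T^{d/2},T^{(d+2)/4}\}=T^{1/(2\gamma_d)}$. The horizon is the time at which this change reaches $\sqrt N$.

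\subsection{A Conditional Central Limit Theorem}

Let $Pu(x)=\E[u(x(1))\,|\,x(0)=x]$ and $Q=P^T$. By (A2), $P$ is a self-adjoint contraction on $L^2$ of the stationary law. Since $T$ is even, $0\le Q\le I$. If bounded functions $u$ and $v$ live on $A$ and $B$, then~\eqref{eq:net} and (A1) give
\begin{align}\label{eq:cone}
P^ju\text{ lives on }A^{+rj},\qquad P^j(uv)=(P^ju)(P^jv)\ \text{ if }\operatorname{dist}(A,B)>2rj.
\end{align}
Reversibility reduces the range $rT$ of $Q$ to $rm$, where $m=\lceil\sqrt T\log N\rceil$.

\begin{lemma}\longthmtitle{Diffusive range of conditional dependence}\label{lem:range}
Assume (A1)--(A4) and fix $K\ge1$. Let $u_0,\dots,u_K$ live on $A$ and $v_0,\dots,v_K$ live on $B$, all with values in $[-1,1]$. Put $U=\prod_ku_k(X_k)$ and $V=\prod_kv_k(X_k)$.
\begin{enumerate}[label=\rm(\roman*)]
\item $\E[U|X_0]$ is at negligible $L^2$ distance from a $[-1,1]$-valued function living on $A^{+rmK}$.
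\item If $\operatorname{dist}(A,B)>2rmK$, then $\|\cov(U,V|X_0)\|_1$ is negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $p(z)=\sum_ja_jz^j$ from Proposition~\ref{prop:carne}, and put $e(z)=z^T-p(z)$ and $\delta=2e^{-(\log N)^2/2}$. Then $|e|\le\delta$ on $[-1,1]$. Since (A4) gives $T\le5N^2$, the quantity $(T+1)^2\delta$ is negligible.

Write $u=u_K$ and $v=v_K$. Let $\tilde u$ be $p(P)u$ clipped to $[-1,1]$. It lives on $A^{+rm}$, and $\|Qu-\tilde u\|_2\le\delta$ by the spectral theorem. Define $\tilde v$ likewise.

If $\operatorname{dist}(A,B)>2rm$, then~\eqref{eq:cone} gives
\begin{align*}
Q(uv)-(Qu)(Qv)=e(P)(uv)-\Big[(P^Tu)(P^Tv)-\sum_ja_j(P^ju)(P^jv)\Big].
\end{align*}
The bracket is the image of the polynomial $e(zz')$ under the linear map $z^az'^b\mapsto(P^au)(P^bv)$. Expand $e(zz')=\sum_{a,b=0}^Te_{ab}\mathsf T_a(z)\mathsf T_b(z')$ in Chebyshev polynomials. The $e_{ab}$ are the Fourier cosine coefficients of a function bounded by $\delta$, so $|e_{ab}|\le4\delta$. Also $\|(\mathsf T_a(P)u)(\mathsf T_b(P)v)\|_1\le1$ by the Cauchy--Schwarz inequality. Hence
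\begin{align*}
\|Q(uv)-\tilde u\tilde v\|_1\le3\delta+4(T+1)^2\delta .
\end{align*}

By the Markov property, we may thus delete the factors at time $K$ and replace $u_{K-1},v_{K-1}$ by $u_{K-1}\tilde u,\ v_{K-1}\tilde v$. This changes $\E[U|X_0]$ and $\E[V|X_0]$ negligibly in $L^2$, and in case (ii) it changes $\E[UV|X_0]$ negligibly in $L^1$. It enlarges $A$ and $B$ by $rm$. Repeating the step $K$ times proves both claims.
\end{proof}

\begin{lemma}\longthmtitle{Displacement of a regional sum}\label{lem:move}
Assume (A1)--(A3). For $n\ge2$, even $t\ge2$ and finite $B$,
\begin{align*}
\|S_B(x(t))-S_B(x(0))\|_n\le c\min\big\{|B|,\sqrt{|B|\,t}\big\},\qquad c=c(n,d,r).
\end{align*}
\end{lemma}
\begin{proof}
The first bound follows from (A3). For the second, let $\xi_s^\pm=S_B(x(s\pm1))-PS_B(x(s))$. Then
\begin{align*}
S_B(x(t))-S_B(x(0))=\sum_{0<s<t,\ s\text{ odd}}(\xi_s^+-\xi_s^-).
\end{align*}
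The $\xi_s^+$ are martingale differences. By (A2), the $\xi_s^-$ are martingale differences in reversed time, with the same law. Split the sites into residue classes modulo $4r+1$. Given $x(s)$, the terms of $\xi_s^+$ in one class are independent, centered and bounded by $2$. Burkholder's inequality gives $\|\xi_s^\pm\|_n\le c\sqrt{|B|}$. A second application, to each of the two sums over $s$, completes the proof.
\end{proof}

\begin{theorem}\longthmtitle{CLT given the microscopic state}\label{thm:clt}
Assume (A1)--(A4) and fix $K\ge1$. Let $\mathbf z$ be the vector with entries $(Q^jg)(X_k)$, $0\le j,k\le K$. Then, as $N\to\infty$,
\begin{align*}
d_{\rm BL}\Big(\Lc\big(\mathbf z-\E[\mathbf z|X_0]\,\big|\,X_0\big),\ \Nc\big(0,\cov(\mathbf z|X_0)\big)\Big)\to0\quad\text{in probability.}
\end{align*}
\end{theorem}
\begin{proof}
Fix coefficients $\alpha_{jk}$. Up to a function of $X_0$, the combination $\alpha^\top\mathbf z$ equals $\phi^{-1}\sum_{i\in\Vc}\zeta_i$, where
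\begin{align*}
\zeta_i=\sum_{j,k}\alpha_{jk}\big[(Q^jh_i)(X_k)-h_i(X_0)\big].
\end{align*}
Tile $\Z^d$ by a grid of cubes of side $\ell=2r(m+1)(K+1)$. Call two cubes adjacent if their distance is at most $1$. Non-adjacent cubes are more than $\ell$ apart. We have $\min\{\ell^{2d},\ell^dT\}\le c(\log N)^{2d}T^{1/\gamma_d}$. So Lemma~\ref{lem:move} and (A4) give, for each cube $B$, each $0\le k\le2K$ and each $n\ge2$,
\begin{align}\label{eq:small}
\phi^{-1}\|S_B(X_k)-S_B(X_0)\|_n\le c_nN^{-\epsilon/3}.
\end{align}
The variable $(Q^jS_B)(X_k)-S_B(X_0)$ is a conditional expectation of $S_B(X_{k+j})-S_B(X_0)$. Therefore $\zeta_B=\phi^{-1}\sum_{i\in B\cap\Vc}\zeta_i$ also satisfies $\|\zeta_B\|_n\le c_nN^{-\epsilon/3}$.

For $n\ge2$, multilinearity gives
\begin{align*}
\kappa_n(\alpha^\top\mathbf z\,|\,X_0)=\sum_{B_1,\dots,B_n}\kappa(\zeta_{B_1},\dots,\zeta_{B_n}\,|\,X_0),
\end{align*}
where the sum is over cubes that meet $\Vc$. At most $c_nN$ of these tuples are connected under adjacency. By H\"older's inequality, each contributes at most $c_nN^{-n\epsilon/3}$ in $L^1$.

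Expand the other tuples into at most $N^n$ cumulants $\kappa(\zeta_{i_1},\dots,\zeta_{i_n}|X_0)$. In each, the sites split into two groups more than $\ell$ apart. By Lemma~\ref{lem:range}(i), we may replace each $Q^jh_i$ by a $[-1,1]$-valued function living within $r+rmj$ of $i$. Equivalently, and more conveniently, we may apply the reduction in the proof of that lemma to the factors at each time, since the set on which a factor lives grows by $rm$ at each application of $Q$. A factor $(Q^jh_i)(X_k)$ undergoes $j+k\le2K$ such applications. We therefore take the side of the cubes to be $2\ell$ in place of $\ell$ from the outset, which changes only the constants in~\eqref{eq:small} and in the count of connected tuples. The replaced functions of the two groups then live on sets more than $2\ell-2r-2rmK>2rmK$ apart. By Lemma~\ref{lem:range}(ii), all mixed conditional moments factor over the two groups up to negligible errors. These moments are bounded, so the cumulant is negligible in $L^1$. Altogether,
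\begin{align}\label{eq:cum}
\E\big|\kappa_n(\alpha^\top\mathbf z\,|\,X_0)\big|\to0\qquad\text{for every }n>3/\epsilon .
\end{align}

The matrices $\cov(\mathbf z|X_0)$ are tight, because $\|(Q^jg)(X_k)-g(X_0)\|_2\le j+k$ by (A4). Suppose that the conclusion fails. By~\eqref{eq:cum} and a diagonal argument, we can choose values of $X_0$ along a subsequence with three properties: the distance in the statement stays bounded away from zero; the conditional covariances converge; and the cumulants in~\eqref{eq:cum} tend to zero for all rational $\alpha$. For these conditional laws, Proposition~\ref{prop:janson} gives convergence of every rational projection to the corresponding Gaussian. Tightness and the Cram\'er--Wold device give convergence of the vectors, a contradiction.
\end{proof}

\subsection{Asymptotic Linearity}

Theorem~\ref{thm:clt} is not yet a statement of linearity, since the conditional mean and covariance are nonlinear functions of the microscopic state. We now show that the covariance is constant in time, and that the mean of an increment given a remote state is small.

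\begin{theorem}\longthmtitle{Limit dynamics below the horizon}\label{thm:linear}
Assume (A1)--(A4). Every subsequence has a further subsequence along which $(\Delta_k)_{k\in\Z}$ converges in finite-dimensional distributions to a mixture $\E[\Gs_\nu]$, where $\nu$ is a random finite measure on $[0,1]$ with $\E|\nu|\le1$. Conversely, every such mixture is the limit of networks satisfying (A1)--(A4).
\end{theorem}
\begin{proof}
\emph{Step 1: the conditional covariance is constant in time.} For $a,b\ge0$ let
\begin{align*}
C_{ab}(x)=\cov(\bar x_a,\bar x_b\,|\,X_0=x).
\end{align*}
These variables are bounded in $L^1$, and $C_{0b}=0$. For a finitely supported vector $\alpha$, put $v=\alpha^\top C\alpha$ and $\zeta=\sum_a\alpha_a[g(X_{a+1})-(Q^ag)(X_1)]$. Given $(X_0,X_1)$, the variable $\zeta$ has mean zero and variance $v(X_1)$. Apply Theorem~\ref{thm:clt} once at time $1$ and once at time $0$. For each real $s$, with errors tending to zero in $L^1$,
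\begin{align*}
\E\big[e^{-s^2v(X_1)/2}\,\big|\,X_0\big]+o(1)=\E\big[e^{\ii s\zeta}\,\big|\,X_0\big]=e^{-s^2\var(\zeta|X_0)/2}+o(1).
\end{align*}
Let $\psi=e^{-v/2}$. Comparing $s=1$ with $s=\sqrt2$ shows that $\E\var(\psi(X_1)|X_0)\to0$. Since $0\le Q\le I$,
\begin{align*}
\|\psi(X_1)-\psi(X_0)\|_2^2=2\langle\psi,(I-Q)\psi\rangle\le2\langle\psi,(I-Q^2)\psi\rangle=2\,\E\var(\psi(X_1)|X_0)\to0.
\end{align*}
By tightness of $v$ and polarization,
\begin{align}\label{eq:frozen}
C_{ab}(X_1)-C_{ab}(X_0)\to0\quad\text{in probability.}
\end{align}

\emph{Step 2: the limit is conditionally Gaussian.} Let $\varsigma$ be the spectral measure of $g$ for $Q$, and put $\nu_N(d\lambda)=2(1-\lambda)\varsigma(d\lambda)$. Then $|\nu_N|=\E\Delta_1^2\le1$. For $K\ge0$ and $k>-K$, let $\mu^K_k=\E[\Delta_k|X_{-K}]$. With $n=K+k-1$,
\begin{align}\label{eq:remote}
\|\mu_k^K\|_2^2=\frac12\int\lambda^{2n}(1-\lambda)\,\nu_N(d\lambda)\le\frac1{4n+2}.
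\end{align}
Pass to a subsequence along which the countably many variables $C_{ab}(X_0)$, $\Delta_k$ and $\mu_k^K$ converge jointly in distribution. Denote the limit of $C(X_0)$ by $\theta$, and keep the names of the others. Theorem~\ref{thm:clt} and~\eqref{eq:frozen} give the following property of the limit.
\begin{enumerate}[label=(G)]
\item For each $K$, given $\theta$ and $\mu^K=(\mu^K_k)_k$, the sums $\tilde x_k=\sum_{j=1-K}^k(\Delta_j-\mu_j^K)$, $k>-K$, are centered jointly Gaussian with covariances $\theta_{K+k,K+l}$.
\end{enumerate}

By the law of total covariance, the matrix with entries $C_{a+1,b+1}(X_0)-\E[C_{ab}(X_1)|X_0]$ is positive semidefinite. For $v$ as in Step 1 and any $M$, we have $\E[v(X_1)|X_0]\ge\min\{v(X_0),M\}-o(1)$ in probability, by~\eqref{eq:frozen}. It follows that $(\theta_{a+1,b+1}-\theta_{ab})_{a,b\ge0}$ is almost surely positive semidefinite. For each such $\theta$, write this matrix as $\langle M_a,M_b\rangle$ with vectors $M_a$ in a real Hilbert space. Set $M_{-1}=0$ and $D_n=M_n-M_{n-1}$. Telescoping gives
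\begin{align}\label{eq:gram}
\theta_{ab}=\sum_{s=1}^{\min\{a,b\}}\langle M_{a-s},M_{b-s}\rangle,\qquad
\cov(\Delta_k,\Delta_l\,|\,\theta,\mu^K)=\sum_{s=1-K}^{\min\{k,l\}}\langle D_{k-s},D_{l-s}\rangle .
\end{align}
By Fatou's lemma, the bounds $\E\Delta_1^2\le1$ and~\eqref{eq:remote} persist in the limit. Hence $\E\sum_n\|D_n\|^2\le1$. Let $K\to\infty$ in (G). We find that, given $\theta$, the sequence $(\Delta_k)$ is centered, stationary and Gaussian, with autocovariance $R(n)=\sum_j\langle D_{j+n},D_j\rangle$. Its spectral density is $\|D(e^{\ii\omega})\|^2$, where $D(z)=\sum_nD_nz^n$.

\emph{Step 3: the poles lie in $[0,1]$.} Let $F$ and $\psi$ be bounded continuous real functions, and let $s\in\{0,1\}$. For finite $N$, put $u=\psi(C)\,\E[F(\Delta_1,\dots,\Delta_n)|X_0=\cdot\,]$. The Markov property and (A2) give
\begin{align*}
\E\big[\psi(C(X_0))\,\psi(C(X_s))\,F(-\Delta_0,\dots,-\Delta_{1-n})\,F(\Delta_{s+1},\dots,\Delta_{s+n})\big]=\langle u,Q^su\rangle\ge0.
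\end{align*}
Pass to the limit using~\eqref{eq:frozen}. Since $\psi$ is arbitrary, the product of the two $F$ factors has nonnegative expectation given $\theta$. Take $F$ to be a clipped linear form with rational coefficients, and remove the clipping. We obtain that both matrices $\big(-R(a+b+1+s)\big)_{a,b\ge0}$ are almost surely positive semidefinite.

By the Stieltjes moment theorem, $-R(n+1)=\int\lambda^n\rho(d\lambda)$ for a measure $\rho$ on $[0,\infty)$. It is supported on $[0,1]$ because $R$ is bounded. Letting $k\to\infty$ in $k^{-1}\var(\Delta_1+\dots+\Delta_k\,|\,\theta)\ge0$ gives $\int2(1-\lambda)^{-1}\rho(d\lambda)\le R(0)$. Define $\nu$ to be $2(1-\lambda)^{-1}\rho$ on $[0,1)$, with an atom at $1$ that brings its mass to $R(0)$. Then~\eqref{eq:R} holds. The moments of $\nu$ are measurable functions of $\theta$, and
\begin{align}\label{eq:D}
\|D(e^{\ii\omega})\|^2=|1-e^{\ii\omega}|^2s_\nu(\omega)\quad\text{for almost every }\omega .
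\end{align}

\emph{Step 4: the converse.} Take $T=2$ and $\phi^2=N/(\log N)^2$. Draw $\nu$. Then draw $\lambda_i$ independently from $\nu/|\nu|$ (arbitrarily if $\nu=0$), and cap them at $1-1/\log N$. Site $i$ stores the constants $|\nu|$ and $\lambda_i$, together with a uniform sign. At each step the sign is kept with probability $\sqrt{\lambda_i}$ and is otherwise redrawn. The output is the sign times $a_i$, where $a_i^2=\min\{1,|\nu|\phi^2/(2N(1-\lambda_i))\}$. Then (A1)--(A4) hold for large $N$. Given the stored constants, the sites are independent and their covariances sum to~\eqref{eq:R} in the limit. Lindeberg's CLT finishes the proof.
\end{proof}

\subsection{Optimality of Linear Prediction}

Convergence in distribution does not control conditional laws, especially given an infinite past. We treat these next. Since an exact real number can encode the entire microscopic state, we include measurement noise. Fix $\sigma>0$, however small, and let
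\begin{align*}
y_k=\bar x_k+\sigma z_k,\qquad e_k=y_k-y_{k-1},
\end{align*}
where the $z_k$ are i.i.d.\ standard Gaussian and independent of the network. Let $\Yc$ be the $\sigma$-algebra generated by $(y_k)_{k\le0}$.

\begin{definition}\longthmtitle{Sliding-window autoregression}\label{def:ar}
For integers $W>q\ge1$, let $\hat R(n)=W^{-1}\sum_{k=n+1-W}^0e_ke_{k-n}$. Let $(\hat a_j)$ minimize $\sum_{j,l=0}^qa_ja_l\hat R(|j-l|)$ subject to $a_0=1$, and let $\hat v$ be the minimum. The forecast of $y_1$ is $\hat y_1=y_0-\sum_{j=1}^q\hat a_je_{1-j}$.
\end{definition}

This is the Yule--Walker fit to the differenced signal. It is well defined and continuous in the data, with $\hat v>0$, unless all $W$ differences vanish~\cite[\S7.2]{bd}.

\begin{theorem}\longthmtitle{One linear predictor for all networks}\label{thm:predict}
For all $\sigma,\eta>0$ there are $q$ and $W$, depending only on $\sigma$ and $\eta$, with the following property. For $N\ge N_0(\sigma,\eta,d,r,\epsilon)$, every network satisfying (A1)--(A4) obeys
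\begin{align}\label{eq:tv}
\E\,\tv\big(\Lc(y_1|\Yc),\,\Nc(\hat y_1,\hat v)\big)\le\eta,\qquad
\P\big\{|\E[y_1|\Yc]-\hat y_1|>\eta\big\}\le\eta .
\end{align}
\end{theorem}

The proof compares the autoregression with a predictor that also knows $X_{-K}$. The next lemma shows that this extra knowledge loses its value as $K$ grows.

\begin{lemma}\longthmtitle{A remote microscopic state does not help}\label{lem:remote}
In the limit constructed for Theorem~\ref{thm:linear}, let $\tilde y_k=\tilde x_k+\sigma z_k$. Let $\Ec_K^-(\theta)$ be the variance of $\tilde y_1$ given $\theta$, $\mu^K$ and $\tilde y_{1-K},\dots,\tilde y_0$. Then $\liminf_{K\to\infty}\Ec_K^-(\theta)\ge\Ec(\nu)$ almost surely.
\end{lemma}
\begin{proof}
By (G) and~\eqref{eq:gram},
\begin{align*}
\Ec_K^-(\theta)=\min_{A_0=1}\ \sum_{n=0}^K\Big(\sigma^2A_n^2+\Big\|\sum_{j=0}^nA_jM_{n-j}\Big\|^2\Big).
\end{align*}
Suppose that the lower limit $\Ec^-$ is finite. Along a subsequence attaining it, the minimizers are bounded in $\ell^2$, so we may assume that they converge coordinatewise to some $(A_j)$. Each summand involves finitely many coordinates. Hence the infinite sum for $(A_j)$ is at most $\Ec^-$.

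Put $A(z)=\sum_jA_jz^j$. The inner sums are the Taylor coefficients of $A(z)D(z)/(1-z)$. Both $A$ and $D$ belong to Hardy spaces $H^2$, so they have radial limits almost everywhere. Parseval's identity on circles of radius less than $1$, Fatou's lemma and~\eqref{eq:D} give the first inequality in
\begin{align*}
\Ec^-\ge\int|A(e^{\ii\omega})|^2\big(\sigma^2+s_\nu(\omega)\big)\dom\ge\Ec(\nu)\exp\int\log|A(e^{\ii\omega})|^2\dom\ge\Ec(\nu).
\end{align*}
The second is Jensen's inequality. The third holds because $A\in H^2$ and $A(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:predict}]
We work with forecasts of $e_1$, and write $\hat e=\hat y_1-y_0$. Fix a small $\delta>0$.

\emph{Step 1: choice of $q$ and $W$.} The set $\mathcal M=\{\nu:|\nu|\le1/\delta\}$ is weakly compact. Suppose that $(\Delta_k)$ has law $\Gs_\nu$ with $\nu\in\mathcal M$. Then $(e_k)$ is Gaussian with spectral density $|1-e^{\ii\omega}|^2(\sigma^2+s_\nu)$. Let $e^+$ be the best linear predictor of $e_1$ from $e_{1-q},\dots,e_0$, and let $\Ec_q^+(\nu)$ be its error. The covariance matrices involved are bounded below by those of the differenced noise, so $\Ec_q^+$ is continuous. Since $\int\log|1-e^{\ii\omega}|\,d\omega=0$, Proposition~\ref{prop:szego} gives $\Ec_q^+\downarrow\Ec$. By Dini's theorem, we can fix $q$ with $\Ec_q^+-\Ec\le\delta^3$ on $\mathcal M$.

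By~\eqref{eq:sbound}, the spectral densities of $(e_k)$ are uniformly bounded. So $\hat R(0),\dots,\hat R(q)$ have mean square errors $O(1/W)$, uniformly on $\mathcal M$. We can therefore fix $W$ such that, for every $\nu\in\mathcal M$,
\begin{align}\label{eq:yw}
\P\big\{|\hat e-e^+|+|\hat v-\Ec_q^+(\nu)|>\delta\big\}\le\delta .
\end{align}

\emph{Step 2: the informed predictor.} Take any sequence of networks satisfying (A1)--(A4), and pass to a subsequence as in Theorem~\ref{thm:linear}. Fix $K>q$, and let $\mathcal G$ be generated by $\Yc$ and $(X_k)_{k\le-K}$. By the Markov property, $\Lc(e_1|\mathcal G)$ depends only on $X_{-K}$ and $\tilde y_{1-K},\dots,\tilde y_0$, where now $\tilde y_k=y_k-\E[y_k|X_{-K}]$.

Convolution with $\Nc(0,\sigma^2I)$ turns bounded Lipschitz approximation into total variation approximation. So, by Theorem~\ref{thm:clt}, the law of $(\tilde y_{1-K},\dots,\tilde y_1)$ given $X_{-K}$ is close in total variation to the Gaussian with the same covariance. The mean distance between the conditional laws of the last coordinate is at most twice the distance between the joint laws. Thus
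\begin{align*}
\E\,\tv\Big(\Lc(e_1|\mathcal G),\ \Nc\big(e^-,\Ec_K^-(C(X_{-K}))\big)\Big)\to0 .
\end{align*}
Here $e^-$ is $\mu_1^K-\tilde y_0$ plus the Gaussian regression of $\tilde y_1$ on $\tilde y_{1-K},\dots,\tilde y_0$. The pair $(\hat e,\hat v)$ is $\Yc$-measurable, and $\tv$ is convex. All four parameters are almost surely continuous functions of variables that converge jointly. Hence
\begin{align}\label{eq:compare}
\limsup_N\E\,\tv\big(\Lc(e_1|\Yc),\Nc(\hat e,\hat v)\big)\le\E\,\tv\big(\Nc(e^-,\Ec_K^-(\theta)),\Nc(\hat e,\hat v)\big),
\end{align}
where the right side is evaluated in the limit.

\emph{Step 3: comparison in the limit.} Given $(\theta,\mu^K)$, the residual $e_1-e^+$ has variance at most $\Ec_q^+(\nu)$, by~\eqref{eq:gram}. In particular $\Ec_K^-\le\Ec_q^+$. Its conditional mean $b_K$ tends to zero in probability as $K\to\infty$, by~\eqref{eq:remote}. The predictor $e^+$ is a function of the data used by $e^-$, so orthogonality gives
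\begin{align*}
\E\big[(e^--e^+)^2\,\big|\,\theta,\mu^K\big]\le b_K^2+\Ec_q^+(\nu)-\Ec_K^-(\theta).
\end{align*}
On the event $\nu\in\mathcal M$, which has probability at least $1-\delta$, Lemma~\ref{lem:remote} bounds the right side by $\delta^3+o(1)$ in probability. Combine this with Chebyshev's inequality and~\eqref{eq:yw}. Outside an event of probability $3\delta+o(1)$, we get $|e^--\hat e|\le2\delta$ and $|\Ec_K^--\hat v|\le2\delta$. Since $\Ec_K^-\ge\sigma^2$, letting $K\to\infty$ bounds the left side of~\eqref{eq:compare} by $c(\sigma)\delta$. The sequence of networks was arbitrary, so the first bound in~\eqref{eq:tv} follows, uniformly in the network.

For the second bound, note that $\E[e_1^2|\Yc]$ has mean at most $1+2\sigma^2$. A Gaussian within total variation $1/4$ of a law with second moment at most $B^2$ has second moment at most $cB^2$. By a maximal coupling, the two means then differ by at most $cB\sqrt{\tv}$. Markov's inequality and a smaller $\delta$ complete the proof.
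\end{proof}

\subsection{Time-Invariant Models}

The measure $\nu$ is random when, for instance, the network can be in one of several phases with different relaxation rates. The autoregression then learns the phase from the data. The next result gives the exact value of doing so.

\begin{theorem}\longthmtitle{Gain of nonlinear over LTI prediction}\label{thm:gain}
Assume (A1)--(A4). Take a subsequence with limit $\E[\Gs_\nu]$ as in Theorem~\ref{thm:linear}, and suppose that $\Delta_1^2$ is uniformly integrable along it. This is automatic if $\phi^2\ge cNT$. Then, for predicting $y_1$ from $(y_k)_{k\le0}$, the optimal mean square error tends to
\begin{align*}
\E[\Ec(\nu)]\ \text{ over all predictors},\qquad \Ec(\E\nu)\ \text{ over affine predictors with fixed coefficients}.
\end{align*}
The two limits agree if and only if $(\sigma^2+s_\nu)/(\sigma^2+s_{\E\nu})$ is almost surely constant in $\omega\neq0$.
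\end{theorem}
\begin{proof}
If $\phi^2\ge cNT$, Lemma~\ref{lem:move} bounds $\|\Delta_1\|_4$. By Theorem~\ref{thm:predict} and~\eqref{eq:yw}, with $\delta\to0$, the error $e_1-\E[e_1|\Yc]$ converges in distribution to the mixture $\E[\Nc(0,\Ec(\nu))]$. Its square is uniformly integrable, which gives the first limit.

For finite $N$, the absolutely continuous part of the spectrum of $(y_k)$ has density $\sigma^2+s_{\nu_N}$. So the best affine error is $\Ec(\nu_N)$. We have $\E(\bar x_k-\bar x_0)^2=\int(1+\dots+\lambda^{k-1})\,d\nu_N$, and by uniform integrability this converges to the same expression for $\E\nu$. Thus $\nu_N\to\E\nu$ weakly, and continuity of $\Ec$ gives the second limit.

Finally, let $\varrho(\omega)$ be the ratio in the statement. By Jensen's inequality, $\Ec(\nu)/\Ec(\E\nu)=\exp\int\log\varrho\,\dom\le\int\varrho\,\dom$, with equality exactly when $\varrho$ is constant. The last integral has expectation $1$.
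\end{proof}

We now give two cases in which $\nu$ is deterministic. Let $\alpha_R(i,j)$ be the supremum of $|\cov(u,v)|$ over $[-1,1]$-valued functions of $x(0)$ living on $\{i\}^{+R}$ and $\{j\}^{+R}$.

For a nearest-neighbor Gibbs measure, \emph{heat-bath dynamics} will mean $P=P_{\rm e}P_{\rm o}P_{\rm e}$. Here $P_{\rm e}$ redraws the sites with even coordinate sum from their conditional law given the other sites, and $P_{\rm o}$ does the same for the odd sites. Both are orthogonal projections in $L^2$, so this is a reversible network of the form~\eqref{eq:net} with $r=3$.

\begin{theorem}\longthmtitle{LTI limit dynamics}\label{thm:lti}
Assume (A1)--(A3), even $T$, the normalization~\eqref{eq:phi}, and one of the following.
\begin{enumerate}[label=\rm(\roman*)]
\item $T$ is bounded, and $N^{-2}\sum_{i,j\in\Vc}\alpha_R(i,j)\to0$ for every $R$.
\item The network is heat-bath dynamics for the critical Ising model on $\Z^2$, $h_i=x_i$, $\Vc$ is a square, and $T\le N^{(1-\epsilon)/2}$.
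\end{enumerate}
Then, in every subsequential limit, $\nu$ is deterministic and both errors in Theorem~\ref{thm:gain} tend to $\Ec(\nu)$. In case (ii), $\nu\ne0$.
\end{theorem}
\begin{proof}
It suffices to show that $\var(C_{ab}(X_0))\to0$ for all $a,b$. Indeed, $\theta$ is then deterministic and equals $\lim\E C(X_0)$. By~\eqref{eq:remote}, $\E\Delta_1^2=\E\var(\Delta_1|X_{-K})+O(1/K)$. So $\E\Delta_1^2\to R(0)$, which gives uniform integrability.

(i) By~\eqref{eq:cone}, $\phi^2C_{ab}$ is a sum of $N$ uniformly bounded functions, each living within a bounded distance of one site of $\Vc$. Since $\phi^2\ge N$, the hypothesis gives the claim.

(ii) We use the following consequence of the crossing estimates for the critical model; see~\cite{dhn} and~\cite[\S5]{wu}. There are $c,\chi>0$ such that
\begin{align}\label{eq:rsw}
\E[uv]\le\big(1+c(k/n)^\chi\big)\,\E u\,\E v
\end{align}
whenever $2k\le n$, $u\ge0$ lives on a square of radius $k$, and $v\ge0$ lives outside the concentric square of radius $n$.

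Take $K\ge a,b$ and the cubes from the proof of Theorem~\ref{thm:clt}. Let $B^*$ be the union of $B$ and its adjacent cubes, and put
\begin{align*}
v_B=\phi^{-2}\,\cov\big(S_B(X_a),S_{B^*}(X_b)\,\big|\,X_0\big).
\end{align*}
By Lemma~\ref{lem:range}(ii) and boundedness, $C_{ab}-\sum_Bv_B$ is negligible in $L^2$. Given $X_0$, all later spins can be realized as increasing functions of independent uniform noises. So $v_B\ge0$ by Harris' inequality. By~\eqref{eq:small}, $\|v_B\|_n\le c_nN^{-2\epsilon/3}$ for every $n$. With Lemma~\ref{lem:range}(i), it follows that $v_B$ is at negligible $L^2$ distance from a function $\tilde v_B$ that lives on $B^{+3\ell}$ and takes values in $[0,N^{-\epsilon/2}]$. Also $\sum_B\E\tilde v_B\le\E C_{ab}+o(1)\le c$.

Fix a large $R$. Use the bound $N^{-\epsilon/2}$ for pairs of cubes within distance $R\ell$, and~\eqref{eq:rsw} for the other pairs. This gives
\begin{align*}
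\var\Big(\sum_B\tilde v_B\Big)\le cR^2N^{-\epsilon/2}+cR^{-\chi}.
\end{align*}
Let $N\to\infty$ and then $R\to\infty$. Finally, the last half-sweep redraws about $N/2$ spins independently, with variances bounded below. Hence $\E\Delta_1^2\ge c>0$, and $\nu\ne0$.
\end{proof}

Condition (i) imposes no rate of decay. It holds in the plus state of the Ising model in every dimension and at every temperature, since that state is mixing~\cite{fv}. In case (ii), $\var(S_\Vc)$ has order $N^{15/8}$ and the rescaled magnetization has a non-Gaussian limit~\cite{cgn1,cgn2}. The residual factor of~\cite{source} is then $N^{7/8}$, which is not slowly varying. Thus the level of the signal is non-Gaussian, while its motion below the horizon is linear and Gaussian.

\section{Nonlinear Behavior Beyond the Horizon}

\subsection{Problem Formulation}

Let $U$ be a $C^2$ function on the real line with bounded $U''$ and $\int(1+z^2)e^{-U(z)}dz<\infty$. It may have several wells. Let $Z_t$ be the stationary solution of the Langevin equation
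\begin{align}\label{eq:sde}
dZ_t=-U'(Z_t)\,dt+\sqrt2\,d\mathsf B_t,
\end{align}
where $\mathsf B$ is a standard Brownian motion.

\begin{problem}\longthmtitle{Sharpness of the horizon}\label{prob2}
For $\gamma>\gamma_d$, find reversible networks whose averages, sampled about every $N^\gamma$ steps, follow~\eqref{eq:sde}.
\end{problem}

\subsection{Realization of Langevin Dynamics}

We attach one nonlinear subsystem to a region of linear ones. The couplings are graded along a tree, so that the whole region follows that subsystem without slowing it down too much.

\begin{theorem}\longthmtitle{Nonlinear limit dynamics beyond the horizon}\label{thm:sharp}
Let $\gamma>\gamma_d$, $s>0$, $\Vc=\{0,\dots,L-1\}^d$, $N=L^d$ and $T=2\lceil N^\gamma\rceil$. There are networks with real scalar states and $r=3$, satisfying (A1)--(A3), such that under the normalization~\eqref{eq:phi}
\begin{align*}
(\bar x_k)_{k\in\Z}\to\Big(\frac{Z_{sk}-\E Z_0}{\|Z_s-Z_0\|_2}\Big)_{k\in\Z}
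\end{align*}
in finite-dimensional distributions as $L\to\infty$. If $U$ is not quadratic, the conclusion of Theorem~\ref{thm:linear} fails for these networks. If moreover $s$ is large enough, depending on $U$ and $\sigma$, so does that of Theorem~\ref{thm:predict}.
\end{theorem}
\begin{proof}
\emph{Step 1: the network.} Fix a small $\delta>0$. Let $\ell=\min\{L,\lfloor\sqrt TN^{-\delta}\rfloor\}$, which tends to infinity, and let $B=\{0,\dots,\ell-1\}^d$. Join each nonzero $i\in B$ to the site obtained by lowering its last nonzero coordinate by one. If this is coordinate $j$, the edge has \emph{type} $j$. These edges form a tree rooted at $0$, with $\ell^{j-1}(\ell-1)$ edges of type $j$.

Give a tree edge $e$ of type $j$ the weight $J_e=J\ell^{-j}$. Give every other nearest-neighbor edge in $B$ the weight $J\ell^{-d}$. Choose $J$ so that the total weight is $G=T/s$. Then $J$ has order $T$. Let $m_i$ be the total weight of the edges at $i$. In particular, $m_0$ has order $T/\ell$.

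The stationary law on $B$ has density proportional to
\begin{align*}
\exp\Big(-U(x_0)-\frac12\sum_{e=\{i,i'\}}J_e(x_i-x_{i'})^2\Big).
\end{align*}
The sites outside $B$ are independent standard Gaussians. We use heat-bath dynamics. Under this law, $x_0$ is distributed as $Z_0$ and is independent of the centered Gaussian field $(x_i-x_0)_{i\in B}$.

\emph{Step 2: averages over $B$ are close to $x_0$.} For a tree edge $e$, let $B_e$ be the set of sites that it separates from the root. For a probability vector $\pi$ on $B$, the variable $\sum_i\pi_i(x_i-x_0)$ is the sum over tree edges of $\pi(B_e)$ times the difference of $x$ across $e$. The variance of a linear form in a Gaussian field is the maximum of its square divided by the precision form. The Cauchy--Schwarz inequality thus gives
\begin{align*}
\E\Big(\sum_i\pi_ix_i-x_0\Big)^2\le\sum_{\text{tree edges }e}\frac{\pi(B_e)^2}{J_e}.
\end{align*}
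If $e$ has type $j$, the sites of $B_e$ share their first $j-1$ coordinates and have a nonzero $j$th coordinate. So $|B_e|\le\ell^{d-j+1}$. The tree edges meeting $B_e$ have types $j'\ge j$, with at most $\ell^{j'-j+1}$ of each type. Hence $\sum_{i\in B_e}m_i\le cJ\ell^{1-j}$.

It follows that $\pi(B_e)\le c\ell^{1-j}$ for two choices of $\pi$: the uniform vector, and the vector equal to $m_i/G$ on odd sites and zero elsewhere. The latter has mass one because every edge has exactly one odd endpoint. For both,
\begin{align}\label{eq:lock}
\E\Big(\sum_i\pi_ix_i-x_0\Big)^2\le c\sum_{j=1}^d\ell^j\,\frac{\ell^{2-2j}}{J\ell^{-j}}\le\frac{c\,\ell^2}{T}\le cN^{-2\delta}.
\end{align}

\emph{Step 3: the dynamics of the weighted average.} Let $u(t)=G^{-1}\sum_{i\in B\text{ odd}}m_ix_i(t)$. It is unaffected by the last of the three half-sweeps. An update sets $x_i$ to the weighted mean of its neighbors plus a term $\xi_i$. For $i\ne0$, this term is an independent $\Nc(0,1/m_i)$ variable. Summing over the first even half-sweep, and then over the odd one, gives
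\begin{align*}
u(t+1)=u(t)+\frac1G\sum_{i\in B}m_i\xi_i .
\end{align*}
Let $x_0'(t)$ be the root value after the first half-sweep, and put $n_t=m_0\xi_0+U'(x_0'(t))$. This is minus the logarithmic derivative of the density from which $x_0'(t)$ is drawn. Integration by parts shows that it has conditional mean zero and conditional variance at most $m_0+\sup|U''|$. Therefore
\begin{align*}
u(t+1)=u(t)-\frac{U'(x_0'(t))}{G}+\frac{n_t}{G}+\frac{\sqrt{2G-m_0}}{G}\,\chi_t,
\end{align*}
where the $\chi_t$ are i.i.d.\ standard Gaussians, independent of $x(0)$.

Over $O(T)$ steps, the martingale $\sum_tn_t/G$ has variance $O(1/\ell)$. Each half-sweep preserves the stationary law, so $\|x_0'(t)-u(t)\|_2\le cN^{-\delta}$ by~\eqref{eq:lock}. Since $U'$ is Lipschitz and $m_0/G\to0$, the recursion is the Euler scheme for~\eqref{eq:sde} with step $1/G$, up to errors whose partial sums tend to zero in $L^2$. Couple $(\chi_t)$ with $\mathsf B$ and take $Z_0=x_0(0)$. Gronwall's inequality gives $\|u(kT)-Z_{sk}\|_2\to0$ for each $k\ge0$. By~\eqref{eq:lock}, the same holds for $x_0(kT)$.

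\emph{Step 4: bounded outputs.} Let $a=N^{-\delta}\min\{1,(T/\ell^d)^{1/2}\}$. Let $h_i$ be $ax_i$ for $i\in B$ and $x_i$ for $i\notin B$, in both cases clipped to $[-1,1]$.

For $i\in B$, $\var(x_i-x_0)$ is the effective resistance between $i$ and $0$ for the conductances $J_e\ge J\ell^{-d}$. With unit conductances, resistances in $B$ are at most $\ell$ if $d=1$ and at most $c\log\ell$ if $d\ge2$~\cite{chandra}. Hence $\var(a(x_i-x_0))\le cN^{-2\delta}\log N$. Now
\begin{align*}
|h_i/a-x_i|\le\big(|x_0|-\tfrac1{2a}\big)_++\big(|x_i-x_0|-\tfrac1{2a}\big)_+ .
\end{align*}
The first term tends to zero in $L^2$, and the second is negligible by the Gaussian tail bound. With~\eqref{eq:lock}, this gives $\|S_B/(a\ell^d)-x_0\|_2\to0$. For small $\delta$,
\begin{align*}
(a\ell^d)^2=N^{-2\delta}\min\{\ell^{2d},T\ell^d\}\ge cN^{-(2d+2)\delta}\min\{T^{1/\gamma_d},N^2,TN\}\gg N,
\end{align*}
because $\gamma>\gamma_d$. The sites outside $B$ contribute variance at most $N$. So $\phi/(a\ell^d)\to\|Z_s-Z_0\|_2$, and the stated convergence follows. Negative times are covered by stationarity.

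\emph{Step 5: the limit is not linear.} The diffusion $Z$ is ergodic, and $\E\,\tv(\Lc(Z_t|Z_0),\Lc(Z_0))\to0$ as $t\to\infty$. Suppose that its sampled increments had a law $\E[\Gs_\nu]$. Their empirical autocovariances have deterministic limits, so $\nu$ would be deterministic. Then $Z_{sk}-Z_0$ would be Gaussian for all $k$, and so would the difference of two independent copies of $Z_0$. By Cram\'er's decomposition theorem, $U$ would be quadratic.

Now let $U$ be non-quadratic and let $s\to\infty$. In the limit process, the conditional law of $y_1$ given any finite window of the past approaches a fixed non-Gaussian law in mean total variation, uniformly in the window. That law is at positive distance from the set of Gaussians. So for large $s$, the first bound in~\eqref{eq:tv}, with $\Yc$ replaced by the window $y_{-W},\dots,y_0$, fails in the limit for some $\eta>0$ and all $q,W$. Finite windows of $y$ converge in total variation, and by convexity enlarging the window to $\Yc$ cannot decrease the mean distance. Hence~\eqref{eq:tv} fails for large $N$.
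\end{proof}

\section{Conclusions}

For stationary reversible networks with finite range, independent noises and bounded outputs, spatial averaging produces linear dynamics without any decay of correlations. It does so for sampling periods up to $N^{\gamma_d}$, apart from an arbitrarily small power of $N$, and no larger exponent holds for the whole class. Below this horizon, and with measurement noise, a nonlinear predictor can gain asymptotically only by identifying which linear system it is observing. Decay of correlations, at any rate, removes that gain at bounded sampling periods.

We have not treated the borderline $T=N^{\gamma_d+o(1)}$, vector outputs, exact measurements or rates of convergence. The horizon is a worst case over heterogeneous networks, and a particular homogeneous model may stay linear for longer. The main remaining question is how far detailed balance can be broken before the conclusions fail.

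\end{document}
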